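\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dtv}{d_{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\us}{{\underline{s}}}

\title{Convergence in total variation of Langevin-Simulated Annealing algorithms with multiplicative noise: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

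\begin{document}
\maketitle

\begin{abstract}
We consider the Langevin equation with potential $V$, position-dependent diffusion matrix and noise level $a(t)=A\log^{-1/2}(t+e)$, together with its Euler scheme with decreasing steps and noisy gradients. Bras and Pag\`es bounded the total variation distance from each of these processes to the Gibbs measure proportional to $e^{-2V/a(t)^2}$. We give a short proof of their theorem. It applies It\^o's formula once, to the solution of the Kolmogorov equation at the final noise level. The small time singularity of the discretization error is removed by integrating by parts against a single Gaussian increment. The proof needs fewer assumptions, gives the exponent $1/2$ for the step instead of $r/(2r+1)$, and gives a linear dependence on the starting point.
\end{abstract}

\noindent\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35

\section{Introduction}

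Langevin algorithms look for the global minima of a potential $V:\R^d\to(0,\infty)$ by adding a Brownian noise to the gradient descent. At a fixed noise level $a$, their equilibrium is the Gibbs measure $\nu_a\propto e^{-2V/a^2}$, which concentrates on the minima as $a\to0$. Simulated annealing lowers $a$ slowly enough for the process to stay close to $\nu_a$. With a position-dependent preconditioner $\sigma$, this leads to the stochastic differential equation (SDE)
\[
dY_t=-(\sigma\sigma^\top\nabla V)(Y_t)\,dt+\frac{a(t)^2}{2}\Upsilon(Y_t)\,dt+a(t)\sigma(Y_t)\,dW_t,\qquad a(t)=\frac{A}{\sqrt{\log(t+e)}},
\]
where $\Upsilon$ is the divergence of $\sigma\sigma^\top$. In practice one runs an Euler-Maruyama scheme $\bar Y$, with decreasing steps and noisy evaluations of the drift.

\medskip

Bras and Pag\`es gave rates for $\dtv(Y_t,\nu_{a(t)})$ and $\dtv(\bar Y_t,\nu_{a(t)})$ in \cite[Theorem 2.1]{BP2}. To our knowledge, theirs is the only proof so far. It compares $Y$ and $\bar Y$ with a third process whose noise level is constant on successive plateaux, by a domino decomposition on each plateau and an induction over the plateaux. It takes a Wasserstein contraction and weak error expansions from \cite{BP1}, and Bismut-Elworthy-Li bounds from \cite{PP}. Its main difficulty is the last step of the decomposition, where the test function has not been smoothed. That step is handled as in \cite{BPP}, by truncating the drift, changing the measure, bounding derivatives of transition densities and using a Richardson-Romberg regularization.

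\medskip

The purpose of this paper is to prove the theorem without any of these tools. We fix the final time $t$ and a bounded test function $f$. We solve the Kolmogorov equation with datum $f$ at the single noise level $a(t)$, and apply It\^o's formula to the solution on a window $[t-T,t]$, where $T$ is a small power of $t$. Three terms appear.
\begin{itemize}
\item The term at time $t-T$ is close to $\nu_{a(t)}(f)$, by a Poincar\'e inequality.
\item The cooling error at time $s$ contains the Hessian of the solution, which blows up like $(t-s)^{-1}$. It also contains the factor $a(s)^2-a(t)^2=O((t-s)/t)$, which cancels the singularity.
\item The discretization error with step $\gamma$ is of order $\sqrt\gamma\,(t-s)^{-1}$, which just fails to be integrable. But the scheme is conditionally Gaussian within each step, and an integration by parts in $\R^d$ shows that this error is also of order $(t-s)^{-1/2}$.
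\end{itemize}
The last observation replaces the whole small time analysis of \cite{BP2}. Besides It\^o calculus, we quote only the Poincar\'e inequality on a ball and two textbook facts on linear parabolic equations (Theorem \ref{thm:pde}). The dependence on the vanishing noise level and on the unbounded drift is worked out here, and no result of \cite{BP1,BP2,BPP,PP} is used.

\medskip

The ingredients have a long history. For additive noise, freezing the temperature on a long window goes back to \cite{CHS}, and spectral gap estimates for annealing to \cite{HKS}. Our proof of the Poincar\'e inequality is a version of the Lyapunov argument of \cite{BBCG}. Expressing a weak error through the Kolmogorov equation is the method of \cite{TT}, which was combined with Schauder estimates in \cite{MP}. The work closest to our treatment of the scheme is \cite{KM}, on bounded coefficients and a finite horizon. It uses this method for H\"older test functions, and turns to mollification and parametrix expansions for measurable ones. The idea of integrating by parts near the final time comes from \cite{BT}, where it is carried out by Malliavin calculus; integration by parts within one Euler step is used for additive noise in \cite{MFWB}. When the ellipticity does not vanish and the coefficients are smoother, Malliavin calculus yields total variation errors of order one, or nearly one, in the step \cite{LWW,PP}. The order $1/2$ is enough for our purpose, and this is why one Gaussian increment suffices.

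\medskip

Section \ref{sec:main} states the assumptions and the theorem. Section \ref{sec:frozen} studies the Kolmogorov equation at a fixed noise level. Sections \ref{sec:Y} and \ref{sec:Ybar} treat $Y$ and $\bar Y$ respectively. The Appendix, which is not part of the proof, shows that a factor $1/2$ is missing from the drift printed in \cite{BP2}.

\bigskip

\textsc{Notations}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\mathbf B(x,R)$ for an open ball. We set $\nu(f)=\int f\,d\nu$ and
\[
w(x)=(1+|x|^2)^{1/2},
\]
which is a convex and $1$-Lipschitz function. The total variation distance is
\[
\dtv(\pi_1,\pi_2)=\sup\{|\pi_1(f)-\pi_2(f)| : \ f:\R^d\to[-1,1]\text{ continuous}\};
\]
Borel functions give the same supremum. Inside $\dtv$, a random vector stands for its law.

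The letters $C$ and $c$ stand for positive constants whose value may differ at each occurrence. They may depend on the data of Section \ref{subsec:assumptions}, including $A$, and on the order $p$ of a moment. They never depend on time, on the starting point, on the test function or on the parameter $a$.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}\label{subsec:assumptions}

Let $V:\R^d\to(0,\infty)$ be $\mathcal C^2$ and coercive, let $\sigma:\R^d\to\mathcal M_d(\R)$ be $\mathcal C^2$, and set $\Sigma=\sigma\sigma^\top$. The following assumptions, all taken from \cite{BP2}, are in force throughout: for some $\sigma_0,\alpha_0,R_0>0$,
\begin{align}
&|\nabla V|^2\le CV\quad\text{and}\quad\nabla^2V\text{ is bounded},\tag{$\mathcal H_V$}\label{HV}\\
&\sigma,\ \nabla\sigma,\ \nabla^2\sigma\text{ and }(\nabla\Sigma)\nabla V\text{ are bounded},\quad\text{and}\quad\Sigma\ge\sigma_0^2I_d,\tag{$\mathcal H_\sigma$}\label{Hs}\\
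&\langle(\Sigma\nabla V)(x)-(\Sigma\nabla V)(y),x-y\rangle\ge\alpha_0|x-y|^2\quad\text{for }|x|,|y|>R_0.\tag{$\mathcal H_{cf}$}\label{Hcf}
\end{align}
For $a>0$ we define
\begin{equation}\label{eq:b}
b_a=-\Sigma\nabla V+\frac{a^2}{2}\Upsilon,\qquad\Upsilon_i=\sum_{j=1}^d\partial_j\Sigma_{ij},\qquad\nu_a(dx)=\mathcal Z_a\,e^{-2V(x)/a^2}dx,
\end{equation}
where $\mathcal Z_a$ makes $\nu_a$ a probability measure. Given $A>0$ and $a(t)=A\log^{-1/2}(t+e)$, the process $Y$ solves
\begin{equation}\label{eq:Y}
Y_0=x_0,\qquad dY_t=b_{a(t)}(Y_t)\,dt+a(t)\sigma(Y_t)\,dW_t,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$.

By \eqref{HV} and \eqref{Hs}, the functions $\Sigma$ and $\Upsilon$ are bounded and Lipschitz, and $b_a$ is Lipschitz uniformly in $a\le A\vee1$. Fixing $y$ in \eqref{Hcf} gives $\langle(\Sigma\nabla V)(x),x\rangle\ge c|x|^2-C$. Hence, for $a\le A\vee1$,
\begin{equation}\label{eq:growth}
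|b_a|\le Cw,\qquad\langle b_a(x),x\rangle\le C-c\,w(x)^2,\qquad|\nabla V|\ge c\,w-C,\qquad c\,w^2\le V\le Cw^2 .
\end{equation}
The lower bound on $V$ comes from that on $|\nabla V|$, from \eqref{HV} and from $\min V>0$. In particular $\nu_a$ is well defined and has Gaussian tails.

\medskip

Let $(\gamma_n)_{n\ge1}$ be positive steps with $\gamma_n\downarrow0$ and $\sum_n\gamma_n=\infty$. We set $\gamma_0=\gamma_1$, $\Gamma_0=0$, $\Gamma_n=\gamma_1+\dots+\gamma_n$ and $N(t)=\max\{n:\Gamma_n\le t\}$. The gradient noise is a sequence $(\zeta_n)_{n\ge1}$ of i.i.d.\ jointly measurable random fields, independent of $W$, such that
\begin{equation}\label{eq:zeta}
\E\,\zeta_1(x)=0\quad\text{and}\quad\E|\zeta_1(x)|^p\le C_pV(x)^{p/2}\qquad\text{for all }x\in\R^d,\ p\ge1 .
\end{equation}
The interpolated Euler-Maruyama scheme is defined by $\bar Y_0=x_0$ and, for $0\le h\le\gamma_{n+1}$,
\begin{equation}\label{eq:Ybar}
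\bar Y_{\Gamma_n+h}=\bar Y_{\Gamma_n}+h\big(b_{a(\Gamma_n)}(\bar Y_{\Gamma_n})+\zeta_{n+1}(\bar Y_{\Gamma_n})\big)+a(\Gamma_n)\sigma(\bar Y_{\Gamma_n})(W_{\Gamma_n+h}-W_{\Gamma_n}).
\end{equation}

\begin{remark}\label{rem:half}
In the May 2022 version of \cite{BP2}, the correction term of the drift is printed as $a^2\Upsilon$. Its stated role, on which the proof there relies, is to make $\nu_a$ invariant. This requires $\frac{a^2}{2}\Upsilon$, as \eqref{eq:L} shows. With the printed coefficient the theorem is false (Appendix \ref{app}), so we work with \eqref{eq:b}.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is a constant $K>0$, depending only on $V$, such that if $A^2>K$, then for all $x_0\in\R^d$ and $t>0$:
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\dtv(Y_t,\nu_{a(t)})\le C(1+|x_0|)\,t^{-1+K/A^2}$;
\item $\displaystyle\dtv(\bar Y_t,\nu_{a(t)})\le C(1+|x_0|)\,t^{-1+K/A^2}+C\,t^{K/A^2}\gamma_{N(t/2)}^{1/2}$.
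\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha\in(0,1)$ and $A$ large enough, \cite[Theorem 2.1]{BP2} asserts that
\begin{align}
\dtv(Y_t,\nu_{a(t)})&\le Ce^{C\sqrt{\log t}\,(1+|x_0|^2)}t^{-\alpha},\label{eq:BPa}\\
\dtv(\bar Y_t,\nu_{a(t)})&\le C\Big(\log^{1/2}(t)\max[V^2(x_0),1+|x_0|]\,t^{-\alpha}+e^{C\sqrt{\log t}\,(1+|x_0|^2)}t^{C/A^2}\gamma_{N(Ct)}^{r/(2r+1)}\Big),\nonumber
\end{align}
the second bound being for $\sigma\in\mathcal C_b^{2r}$. These expressions make sense for $t\ge1$, and the bounds are trivial for $t\le e$. For $t\ge e$ they follow from Theorem \ref{thm:main} as soon as $A^2\ge K/(1-\alpha)$, because $\gamma_n^{1/2}\le C\gamma_n^{r/(2r+1)}$. The unspecified constant in $N(Ct)$ is $1/2$ here; any number in $(0,1)$ works with the same proof.

Several assumptions of \cite{BP2} are not needed: the finiteness and non-degeneracy of the minima of $V$, the derivatives of $V$ and $\sigma$ beyond the second, and the conditions $\sum_n\gamma_n^2<\infty$ and $\gamma_n-\gamma_{n+1}=O(\gamma_{n+1}^2)$.
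\end{remark}

\section{Bounds for the Kolmogorov equation at a fixed noise level}\label{sec:frozen}

The generator at noise level $a$ is
\begin{equation}\label{eq:L}
\cL_ag=\langle b_a,\nabla g\rangle+\frac{a^2}{2}\tr(\Sigma\nabla^2g)=\frac{a^2}{2}\,e^{2V/a^2}\dv\big(e^{-2V/a^2}\,\Sigma\nabla g\big).
\end{equation}
We recall the existence theorem for the Cauchy problem \cite[Theorem 2.2.1]{LB} and the interior Schauder estimate \cite[Chapter 3, Theorem 5]{Fr}. By a solution we mean a $\mathcal C^{1,2}$ solution whose derivatives are locally $\frac12$-H\"older for the parabolic distance.

\begin{theorem}[Classical]\label{thm:pde}
Let $\cL=\tr(M\nabla^2)+\langle\beta,\nabla\rangle$, where $M$ and $\beta$ are locally Lipschitz on $\R^d$, and $M$ is symmetric with $M\ge\lambda I_d$ for some $\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item For every continuous $f:\R^d\to[-1,1]$ there is a continuous $u:[0,\infty)\times\R^d\to[-1,1]$ with $u(0,\cdot)=f$ which solves $\partial_su=\cL u$ on $(0,\infty)\times\R^d$.
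\item Suppose that $M$ and $\beta$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathbf B(0,1)$. If $v$ solves $\partial_sv=\cL v$ on $(-1,1)\times\mathbf B(0,1)$ and $|v|\le1$, then $|\nabla v(0,0)|+\|\nabla^2v(0,0)\|$ is bounded by a constant depending only on $d$, $\lambda$ and $\Lambda$.
\end{enumerate}
\end{theorem}

In this section we fix $a\in(0,1]$ and a continuous $f:\R^d\to[-1,1]$. We write $u_s=u(s,\cdot)$ for the function given by (i) with $\cL=\cL_a$.

\subsection{Bounds on the derivatives}

\begin{lemma}\label{lem:der}
For $s>0$, $x\in\R^d$ and $j\in\{1,2\}$,
\[
\|\nabla^ju_s(x)\|\le C\Big(\frac{w(x)}{a^2\sqrt{s\wedge1}}\Big)^j .
\]
\end{lemma}

\begin{proof}
Let $\ell=a^2\sqrt{s\wedge1}/w(x)$, so that $\ell\le1$ and $\ell^2a^{-2}\le s\wedge1$. On $(-1,1)\times\mathbf B(0,1)$, the function $v(\theta,z)=u(s+\ell^2a^{-2}\theta,\,x+\ell z)$ solves
\[
\partial_\theta v=\tfrac12\tr\big(\Sigma(x+\ell z)\nabla^2v\big)+\big\langle\ell a^{-2}b_a(x+\ell z),\nabla v\big\rangle .
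\]
Since $|b_a(x+\ell z)|\le Cw(x)$ for $|z|\le1$, these coefficients are bounded, Lipschitz and elliptic on $\mathbf B(0,1)$, uniformly in $a$, $s$ and $x$. Theorem \ref{thm:pde}(ii) gives $\ell^j\|\nabla^ju_s(x)\|\le C$.
\end{proof}

\subsection{Convergence to the Gibbs measure}

By \eqref{eq:growth} and \eqref{HV}, there is a ball $B$ outside which $|\nabla V|^2-\Delta V\ge1$. We fix $\kappa>0$ with $\kappa\ge2(\sup_BV-\inf_BV)$. This number depends only on $V$.

\begin{lemma}\label{lem:poincare}
If $g$ is bounded and $\mathcal C^1$ and $\nabla g$ has polynomial growth, then $\var_{\nu_a}(g)\le Ce^{\kappa/a^2}\nu_a(|\nabla g|^2)$.
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume that $\int_Bg\,dx=0$. The integral of $\dv(g^2e^{-2V/a^2}\nabla V)$ vanishes, so
\[
\frac{2}{a^2}\,\nu_a(g^2|\nabla V|^2)=\nu_a\big(g^2\Delta V+2g\langle\nabla g,\nabla V\rangle\big)\le\nu_a\big(g^2\Delta V+g^2|\nabla V|^2+|\nabla g|^2\big).
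\]
As $a\le1$, this gives $\nu_a\big(g^2(|\nabla V|^2-\Delta V)\big)\le\nu_a(|\nabla g|^2)$. By the choice of $B$,
\[
\var_{\nu_a}(g)\le\nu_a(g^2)\le\nu_a(|\nabla g|^2)+C\,\nu_a(g^2\mathbf 1_B).
\]
The Poincar\'e inequality on the ball reads $\int_Bg^2dx\le C\int_B|\nabla g|^2dx$, and the density of $\nu_a$ varies on $B$ by a factor of at most $e^{\kappa/a^2}$. Hence $\nu_a(g^2\mathbf 1_B)\le Ce^{\kappa/a^2}\nu_a(|\nabla g|^2)$.
\end{proof}

\begin{proposition}\label{prop:mix}
There is $c>0$ such that, with $\rho_a=c\,a^2e^{-\kappa/a^2}$, for all $s\ge1$, $x\in\R^d$ and $\delta\in(0,1]$,
\[
|u_s(x)-\nu_a(f)|\le Ca^{-2}w(x)\,\delta+C\delta^{-d/2}\exp\big(Ca^{-2}w(x)^2-\rho_as\big).
\]
\end{proposition}

\begin{proof}
For $s>0$, Lemma \ref{lem:der} and the Gaussian tails of $\nu_a$ allow us to differentiate under the integral and to integrate by parts using \eqref{eq:L}. We get $\frac{d}{ds}\nu_a(u_s)=0$ and, by Lemma \ref{lem:poincare},
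\[
\frac{d}{ds}\var_{\nu_a}(u_s)=-a^2\nu_a\big(\langle\Sigma\nabla u_s,\nabla u_s\rangle\big)\le-2\rho_a\var_{\nu_a}(u_s).
\]
Since $u_s\to f$ boundedly as $s\to0$, it follows that $\nu_a(u_s)=\nu_a(f)$ and $\var_{\nu_a}(u_s)\le e^{-2\rho_as}$. Comparing $u_s(x)$ with the $\nu_a$-average of $u_s$ on $\mathbf B(x,\delta)$ and using the Cauchy-Schwarz inequality, we obtain
\[
|u_s(x)-\nu_a(f)|\le\delta\sup_{\mathbf B(x,\delta)}|\nabla u_s|+\nu_a(\mathbf B(x,\delta))^{-1/2}e^{-\rho_as}.
\]
Lemma \ref{lem:der} bounds the first term. For the second, $\mathcal Z_a\ge\mathcal Z_1$ and $V\le Cw^2$ give $\nu_a(\mathbf B(x,\delta))\ge c\,\delta^de^{-Cw(x)^2/a^2}$.
\end{proof}

\section{Convergence of $Y_t$ in total variation}\label{sec:Y}

\subsection{A preliminary lemma}

\begin{lemma}\label{lem:momY}
For $p\ge2$ and $s\ge0$, we have $\E\,w(Y_s)^p\le C(1+e^{-cs}w(x_0)^p)$.
\end{lemma}

\begin{proof}
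We have $\nabla w^p(x)=p\,w(x)^{p-2}x$. By \eqref{eq:growth}, for $a\le A$,
\begin{equation}\label{eq:lyap}
\langle b_a,\nabla w^p\rangle\le Cw^{p-2}-c\,w^p\qquad\text{and}\qquad\|\nabla^2w^p\|\le Cw^{p-2}.
\end{equation}
Hence $\cL_aw^p\le C-c\,w^p$. The claim follows from It\^o's formula for $e^{cs}w(Y_s)^p$, localization and Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{subsec:proofa}

We take $K=9\kappa$, fix $t$, and set
\[
\varepsilon=\kappa/A^2<1/9,\qquad T=t^{4\varepsilon},\qquad a=a(t).
\]
Since $\dtv\le2$, we may assume that $t$ exceeds any given threshold independent of $x_0$, and that $|x_0|\le t$. In particular we assume that $a\le1$, $a^{-2}\le C\log t$ and $1\le T\le t/4$. By Lemma \ref{lem:momY}, for every $p\ge1$,
\begin{equation}\label{eq:mom}
\sup_{s\ge t/2}\|w(Y_s)\|_p\le C .
\end{equation}
Let $f:\R^d\to[-1,1]$ be continuous, let $u$ be as in Section \ref{sec:frozen}, and put $g_s=u_{t-s}$. Then $g_t=f$, and for $s<t$ we have $\partial_sg_s=-\cL_ag_s$ and, by Lemma \ref{lem:der},
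\begin{equation}\label{eq:g}
|\nabla g_s|\le Cm_sw,\qquad\|\nabla^2g_s\|\le Cm_s^2w^2,\qquad\text{where}\quad m_s=\frac{1}{a^2\sqrt{(t-s)\wedge1}}\ge1 .
\end{equation}
We apply It\^o's formula to $g_s(Y_s)$ on $[t-T,t']$ with $t'<t$. The stochastic integral is a martingale by \eqref{eq:mom} and \eqref{eq:g}. As $u$ is bounded and continuous, letting $t'\uparrow t$ gives
\begin{equation}\label{eq:ito}
\E f(Y_t)-\nu_a(f)=\E\big[u_T(Y_{t-T})-\nu_a(f)\big]+\int_{t-T}^t\E\big[(\cL_{a(s)}-\cL_a)g_s(Y_s)\big]ds .
\end{equation}
The integral converges absolutely, as we shall see.

\medskip

$\bullet$ \textbf{The ergodic term.} Since $e^{-\kappa/a^2}=(t+e)^{-\varepsilon}$, we have $\rho_aT\ge c\,t^{3\varepsilon}/\log t$. If $w(x)\le t^\varepsilon$, Proposition \ref{prop:mix} with $\delta=t^{-2}$ gives
\[
|u_T(x)-\nu_a(f)|\le Ct^{\varepsilon-2}\log t+Ct^d\exp\big(Ct^{2\varepsilon}\log t-c\,t^{3\varepsilon}/\log t\big)\le C/t .
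\]
Moreover $\mathbb P(w(Y_{t-T})>t^\varepsilon)\le C/t$, by Markov's inequality and \eqref{eq:mom} with $p=1/\varepsilon$. As $|u_T-\nu_a(f)|\le2$, the first term on the right of \eqref{eq:ito} is at most $C/t$ in absolute value.

\medskip

$\bullet$ \textbf{The cooling term.} For $s\in[t/2,t)$ we have $0\le a(s)^2-a^2\le2A^2(t-s)/t$. By \eqref{eq:g},
\[
|(\cL_{a(s)}-\cL_a)g_s|=\frac{a(s)^2-a^2}{2}\,\big|\langle\Upsilon,\nabla g_s\rangle+\tr(\Sigma\nabla^2g_s)\big|\le C\,\frac{t-s}{t}\,m_s^2w^2 .
\]
On the window we have $(t-s)m_s^2\le a^{-4}T$. By \eqref{eq:mom}, the integral in \eqref{eq:ito} is therefore at most $Ca^{-4}T^2/t\le Ct^{9\varepsilon-1}$ in absolute value.

\medskip

Since $9\varepsilon=K/A^2$, taking the supremum over $f$ proves (a).\qed

\section{Convergence of the Euler-Maruyama scheme in total variation}\label{sec:Ybar}

\subsection{A preliminary lemma}

\begin{lemma}\label{lem:momYbar}
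For $p\ge2$ and $s\ge0$, we have $\E\,w(\bar Y_s)^p\le C(1+e^{-cs}w(x_0)^p)$.
\end{lemma}

\begin{proof}
Let $0\le h\le\gamma_{n+1}$. We condition on $\bar Y_{\Gamma_n}=x$ and set $D=\bar Y_{\Gamma_n+h}-x$. By \eqref{eq:growth} and \eqref{eq:zeta}, $\E D=h\,b_{a(\Gamma_n)}(x)$ and $\|D\|_p\le C(h\,w(x)+\sqrt h)\le Cw(x)$. Taylor's formula, \eqref{eq:lyap} and H\"older's inequality give
\begin{align*}
\E\,w(x+D)^p&\le w(x)^p+h\langle b_{a(\Gamma_n)},\nabla w^p\rangle(x)+C\,\E\big[(w(x)+|D|)^{p-2}|D|^2\big]\\
&\le(1-ch+Ch^2)\,w(x)^p+Ch\,w(x)^{p-2}.
\end{align*}
Now $\gamma_n\to0$, and $w^{p-2}=o(w^p)$ at infinity. So there are $n_0$ and $c_1,C_1>0$ such that, for $n\ge n_0$, we have $c_1\gamma_{n+1}\le1$ and
\[
\E\,w(\bar Y_{\Gamma_n+h})^p-C_1\le(1-c_1h)\big(\E\,w(\bar Y_{\Gamma_n})^p-C_1\big).
\]
Iterating gives $\E\,w(\bar Y_s)^p\le C_1+e^{-c_1(s-\Gamma_{n_0})}\E\,w(\bar Y_{\Gamma_{n_0}})^p$ for $s\ge\Gamma_{n_0}$. For $s\le\Gamma_{n_0}$, the first display, used at most $n_0$ times, gives $\E\,w(\bar Y_s)^p\le Cw(x_0)^p$.
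\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

We keep the notation and the reductions of Section \ref{subsec:proofa}, and assume also that $\gamma_1\le t/4$. By Lemma \ref{lem:momYbar}, the bound \eqref{eq:mom} holds for $\bar Y$. For $s\in[t-T,t)$ let $\us=\Gamma_{N(s)}$ and $h=s-\us$, so that $\us\ge t/2$ and $h\le\gamma_{N(t/2)}$. We define
\[
\xi_s=\zeta_{N(s)+1}(\bar Y_\us),\qquad\beta_s=b_{a(\us)}(\bar Y_\us)-b_{a(s)}(\bar Y_s),\qquad M_s(y)=a(\us)^2\Sigma(\bar Y_\us)-a(s)^2\Sigma(y).
\]
The functions $b_a$, $\Sigma$ and $s\mapsto a(s)^2$ are Lipschitz. Hence \eqref{eq:zeta}, \eqref{eq:Ybar} and \eqref{eq:mom} give, for every $p\ge1$,
\begin{equation}\label{eq:incr}
\|\xi_s\|_p\le C,\qquad\|\bar Y_s-\bar Y_\us\|_p+\|\beta_s\|_p+\|M_s(\bar Y_s)\|_p\le C\sqrt h .
\end{equation}

Enlarge the filtration of $W$ at time $0$ by the fields $\zeta_n$. Then $\bar Y$ is an It\^o process with drift $b_{a(\us)}(\bar Y_\us)+\xi_s$ and diffusion coefficient $a(\us)\sigma(\bar Y_\us)$. Thus \eqref{eq:ito} holds for $\bar Y$, with the additional term $\int_{t-T}^t\mathcal E_s\,ds$ on the right, where
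\begin{equation}\label{eq:E}
\mathcal E_s=\E\big\langle\beta_s+\xi_s,\nabla g_s(\bar Y_s)\big\rangle+\frac12\,\E\tr\big(M_s(\bar Y_s)\nabla^2g_s(\bar Y_s)\big).
\end{equation}
Our bounds on the ergodic and cooling terms used no property of the process other than \eqref{eq:mom}, so they remain valid. We now bound $\mathcal E_s$ in two ways. We may assume $h>0$, which excludes only finitely many $s$.

\medskip

$\bullet$ \textbf{First bound.} Given $\bar Y_\us$, the vector $\xi_s$ is centred. By \eqref{eq:g} and the convexity of $w$,
\[
\big|\E\langle\xi_s,\nabla g_s(\bar Y_s)\rangle\big|=\big|\E\langle\xi_s,\nabla g_s(\bar Y_s)-\nabla g_s(\bar Y_\us)\rangle\big|\le Cm_s^2\,\E\big[|\xi_s|\,|\bar Y_s-\bar Y_\us|\,\big(w(\bar Y_s)^2+w(\bar Y_\us)^2\big)\big].
\]
We apply H\"older's inequality to this term and to the terms of \eqref{eq:E} containing $\beta_s$ and $M_s$. With \eqref{eq:mom}, \eqref{eq:g} and \eqref{eq:incr}, this yields
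\begin{equation}\label{eq:first}
|\mathcal E_s|\le C\sqrt h\,m_s^2\le C\gamma_{N(t/2)}^{1/2}\,m_s^2 .
\end{equation}

\medskip

$\bullet$ \textbf{Second bound.} Given $(\bar Y_\us,\xi_s)$, the function $M_s(\cdot)$ is deterministic, and $\bar Y_s$ is Gaussian with covariance $h\,a(\us)^2\Sigma(\bar Y_\us)$. Let $q$ be its conditional density, and let
\[
H_s=-\nabla\log q(\bar Y_s)=\frac{(\sigma^\top)^{-1}(\bar Y_\us)\,(W_s-W_\us)}{h\,a(\us)} .
\]
By ellipticity and since $a(\us)\ge a$, we have $\|H_s\|_p\le C/(a\sqrt h)$. The vector field $F=M_s\nabla g_s$ is $\mathcal C^1$, with
\[
\dv F=\tr(M_s\nabla^2g_s)-a(s)^2\langle\Upsilon,\nabla g_s\rangle .
\]
Both $F$ and $\dv F$ have polynomial growth, so $\int q\dv F\,dy=-\int\langle F,\nabla q\rangle\,dy$. Taking expectations, we get
\[
\E\tr\big(M_s(\bar Y_s)\nabla^2g_s(\bar Y_s)\big)=\E\big\langle M_s(\bar Y_s)H_s+a(s)^2\Upsilon(\bar Y_s),\,\nabla g_s(\bar Y_s)\big\rangle .
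\]
By \eqref{eq:incr} the powers of $h$ cancel, and $\|M_s(\bar Y_s)H_s\|_2\le C/a$. After this substitution, \eqref{eq:E} contains only the gradient of $g_s$. The Cauchy-Schwarz inequality, with \eqref{eq:mom}, \eqref{eq:g} and \eqref{eq:incr}, gives
\begin{equation}\label{eq:second}
|\mathcal E_s|\le Ca^{-1}m_s .
\end{equation}

\medskip

$\bullet$ \textbf{Conclusion.} We use \eqref{eq:second} for $t-s\le t^{-2}$, and \eqref{eq:first} on the rest of the window:
\begin{align*}
\int_{t-T}^t|\mathcal E_s|\,ds&\le Ca^{-3}\int_0^{t^{-2}}\frac{d\tau}{\sqrt\tau}+Ca^{-4}\gamma_{N(t/2)}^{1/2}\int_{t^{-2}}^T\frac{d\tau}{\tau\wedge1}\\
&\le C\log^2(t)\Big(t^{-1}+(T+\log t)\,\gamma_{N(t/2)}^{1/2}\Big)\le Ct^{9\varepsilon}\Big(t^{-1}+\gamma_{N(t/2)}^{1/2}\Big).
\end{align*}
Adding the ergodic and cooling terms and taking the supremum over $f$ proves (b).\qed

\appendix

\section{Appendix: the coefficient of the correction term}\label{app}

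We justify Remark \ref{rem:half}. Let $d=1$ and $V(x)=1+x^2$. Let $\sigma$ be smooth, positive and equal to $1$ outside a compact set, with $\Upsilon(0)=(\sigma^2)'(0)>0$. All the assumptions of \cite{BP2} on $V$ and $\sigma$ hold. Let $\tilde Y$ solve \eqref{eq:Y} with the correction term $a^2\Upsilon$ instead of $\frac{a^2}{2}\Upsilon$, and suppose that it satisfies \eqref{eq:BPa} for some $\alpha>0$, $A>0$ and $x_0$. Then $\dtv(\tilde Y_s,\nu_{a(s)})=O(s^{-\alpha/2})$.

Take a smooth compactly supported $\varphi$ with $\varphi'(0)=1$. We have $\nu_a(\cL_a\varphi)=0$ by \eqref{eq:L}, and $\nu_a$ converges weakly to the Dirac mass at $0$ as $a\to0$. Hence, as $s\to\infty$,
\[
\frac{d}{ds}\E\varphi(\tilde Y_s)=\E\Big[\Big(\cL_{a(s)}\varphi+\frac{a(s)^2}{2}\Upsilon\varphi'\Big)(\tilde Y_s)\Big]=\frac{a(s)^2}{2}\,\nu_{a(s)}(\Upsilon\varphi')+O(s^{-\alpha/2})\sim\frac{A^2\Upsilon(0)}{2\log s}.
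\]
This forces $\E\varphi(\tilde Y_s)\to\infty$, which is impossible since $\varphi$ is bounded.

\begin{thebibliography}{MFWB22}

\bibitem[BBCG08]{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.} 13:60--66, 2008.

\bibitem[BP21]{BP1} P. Bras and G. Pag\`es. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669, 2021.

\bibitem[BP22]{BP2} P. Bras and G. Pag\`es. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise II: Total Variation. arXiv:2205.15039, May 2022.

\bibitem[BPP21]{BPP} P. Bras, G. Pag\`es and F. Panloup. Total variation distance between two diffusions in small time with unbounded drift: application to the Euler-Maruyama scheme. arXiv:2111.09605, 2021.

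\bibitem[BT96]{BT} V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. Convergence rate of the distribution function. \emph{Probab. Theory Related Fields} 104:43--60, 1996.

\bibitem[CHS87]{CHS} T.-S. Chiang, C.-R. Hwang and S.-J. Sheu. Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25:737--753, 1987.

\bibitem[Fri64]{Fr} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[HKS89]{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83:333--347, 1989.

\bibitem[KM16]{KM} V. Konakov and S. Menozzi. Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. arXiv:1604.00771, 2016.

\bibitem[LB07]{LB} L. Lorenzi and M. Bertoldi. \emph{Analytical Methods for Markov Semigroups}. Chapman \& Hall/CRC, 2007.

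\bibitem[LWW24]{LWW} L. Li, M. Wang and Y. Wang. Estimates of the numerical density for stochastic differential equations with multiplicative noise. arXiv:2409.04991, 2024.

\bibitem[MFWB22]{MFWB} W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. \emph{Bernoulli} 28:1577--1601, 2022.

\bibitem[MP91]{MP} R. Mikulevi\v{c}ius and E. Platen. Rate of convergence of the Euler approximation for diffusion processes. \emph{Math. Nachr.} 151:233--239, 1991.

\bibitem[PP23]{PP} G. Pag\`es and F. Panloup. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. \emph{Ann. Appl. Probab.} 33:726--779, 2023.

\bibitem[TT90]{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8:483--509, 1990.

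\end{thebibliography}

\end{document}
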